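# Pessimistic Offline Learning Reduces to Classification up to Horizon Two, and No Further

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline policy optimization in decision problems with $H$ stages. The learner has $n$ logged episodes, a classification oracle for a class of $N$ decision rules at each stage, and no model of rewards or values. The classes contain an optimal policy, and the behavior policy covers it with coverage ratio $C$. For $H=1$, Gabbianelli, Neu and Papini (2023) showed that one oracle call gives regret $O(\sqrt{C\log N/n})$, however poorly other policies are covered. We determine how far this reduction to classification extends. For $H=2$ and $K$ actions, we give an oracle-efficient algorithm with regret of order
$$\min\bigl\{(KC\log N/n)^{1/3},\ (C^2\log N/n)^{1/4}\bigr\},$$
and prove that this is optimal up to a constant, even among learners that make $\sqrt N$ oracle calls. For $H\ge3$, every such learner suffers constant worst-case regret at every sample size, although exhaustive search still attains the rate $n^{-1/2}$. If all actions are logged with probability at least $\alpha$, efficient learning becomes possible again, and it takes $\Theta(\alpha^{-(H-2)}\log N)$ episodes when the other parameters are fixed.

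## 1 Introduction

Many decisions learned from historical records are made in stages. A patient receives a first treatment, then a second one chosen in light of the response, and perhaps a salvage therapy if both fail (Murphy, 2003). The records usually cover only a few of the possible action sequences, and a trustworthy model of the outcomes is rarely available.

For a single stage, importance weighting handles both difficulties. A line of work starting with Swaminathan and Joachims (2015) maximizes a pessimistic importance-weighted estimate over a policy class (Jin et al., 2022; Wang et al., 2023). Gabbianelli, Neu and Papini (2023) showed that the implicit exploration (IX) estimator has three properties at once. It needs no reward model, its regret depends only on the coverage of the comparator, and it can be maximized by cost-sensitive classification. Sakhi et al. (2024) and Ryu et al. (2025) have since sharpened the dependence on coverage. For several stages, the known reductions to classification use backward induction, and their guarantees assume broad exploration (Bagnell et al., 2003; Zhao et al., 2015).

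We ask whether the three properties can coexist in sequential problems, and answer the question for every horizon. Suppose that each stage has a class of $N=e^d$ rules, and that these classes contain an optimal policy with coverage ratio at most $C$. The regret is then as follows.

| Horizon | Exhaustive search | Best possible with classification oracles |
|---|---|---|
| $H=1$ | $O(\sqrt{Cd/n})$ | $O(\sqrt{Cd/n})$ (known) |
| $H=2$ | $O(\sqrt{Cd/n})$ | $\Theta\bigl(\min\{1,(KCd/n)^{1/3},(C^2d/n)^{1/4}\}\bigr)$ |
| $H\ge3$ | $O(\sqrt{HCd/n})$ | $\Theta(1)$ |

The positive result for two stages needs a different use of pessimism. Penalizing a second-stage rule where its action is poorly covered makes backward induction inconsistent. We let the rule abstain there instead. The resulting policy is good on the covered states reached by *every* first-stage rule, so the two stages can be learned separately.

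The negative result for three stages holds with binary actions, with $C\le8$, and with classes closed under policy improvement. It also allows the oracle to maximize any objective, so no choice of estimator or penalty avoids it. An efficient learner has to pay for the coverage of optimal actions in states that the optimal policy never visits. We determine the exact exponent of this cost.

A separate literature obtains single-policy coverage guarantees from classes of value functions (Liu et al., 2020; Jin et al., 2021; Xie et al., 2021), with recent attention to computation (Li et al., 2026; Zheng, 2026). Those results rest on assumptions about values that we do not make. Computational barriers for oracle-based algorithms are also known in online learning and exploration (Hazan and Koren, 2016; Dann et al., 2018; Golowich et al., 2024). To our knowledge, neither an efficient algorithm nor a barrier was known in our setting.

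## 2 Preliminaries

An instance has finite state spaces $\mathcal S_1,\dots,\mathcal S_H$ of arbitrary size and action sets $\mathcal A_1,\dots,\mathcal A_H$ of size at most $K$. The dataset consists of $n$ independent episodes, each generated as follows:

- $S_1$ is drawn from an unknown distribution;
- $A_h$ is drawn from a known behavior policy $\mu_h(\cdot|S_h)$, and for $h<H$ the next state is drawn from an unknown kernel $P_h(\cdot|S_h,A_h)$;
- a final reward $R\in[0,1]$ is drawn from an unknown law that depends on $(S_H,A_H)$.

Intermediate rewards can be included by appending their running sum to the state. We write $\mathbb E^\pi$ for expectation under a policy $\pi$ and $v(\pi)=\mathbb E^\pi[R]$ for its value. The optimal value functions are $V_h^*$ and $Q_h^*$. The *coverage ratio* of a deterministic policy and its smoothed version are
$$C(\pi)=\mathbb E^\pi\Bigl[\frac1{\prod_h\mu_h(A_h|S_h)}\Bigr],\qquad C_\gamma(\pi)=\mathbb E^\pi\Bigl[\frac R{\prod_h\mu_h(A_h|S_h)+\gamma}\Bigr].$$
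For $H=1$, these are the quantities used by Gabbianelli et al. (2023).

Each stage has a class $\Pi_h$ of at most $N$ *rules* $\mathcal S_h\to\mathcal A_h$, and we set $d=\log N\ge1$. We assume *realizability*: some $\pi^*\in\Pi_1\times\dots\times\Pi_H$ satisfies $Q_h^*(s,\pi_h^*(s))=V_h^*(s)$ for all $h$ and $s$. This is the usual assumption behind backward induction. The learner accesses $\Pi_h$ only through a cost-sensitive classification oracle,
$$\mathrm{CSC}_h\bigl(\{s_t,g_t\}_t\bigr)=\arg\max_{\pi\in\Pi_h}\sum_tg_t(\pi(s_t)),\qquad g_t\in\mathbb R^{\mathcal A_h},$$
which breaks ties by a fixed order on the class.

After seeing the data, the learner acts in a fresh episode. It may randomize, use the history of the episode, and call the oracles while acting. Its oracle budget counts the calls made during training and during this episode. Its *regret* $\mathfrak R_n(\pi)$ is $v(\pi)$ minus its expected reward, where the expectation includes the data.

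We use one standard inequality. For a sample size $m$, let $\Delta(\sigma^2)=\max\{\sqrt{\sigma^2d/m},\,d/m\}$.

**Lemma 1.** *Let $Y_1,\dots,Y_m$ be i.i.d. vectors with at most $N$ coordinates. Suppose that each coordinate is centered, lies in $[-1,1]$, and has variance at most $\sigma^2$. Then $\mathbb E\max_i\frac1m\sum_tY_t(i)\le2\Delta(\sigma^2)$.*

*In particular, suppose that an oracle is called on $m$ i.i.d. examples with gains in $[0,1]$, and that every rule has mean gain at most $\sigma^2$. Then the mean gain of the returned rule is, in expectation, within $2\Delta(\sigma^2)$ of the best in the class.*

## 3 Pessimism and backward induction

The direct extension of the algorithm of Gabbianelli et al. (2023) maximizes the sample average of
$$\tilde r(\pi)=\frac{R\prod_h\mathbb 1\{A_h=\pi_h(S_h)\}}{\prod_h\mu_h(A_h|S_h)+\gamma}$$
over $\Pi_1\times\dots\times\Pi_H$. Their proof applies with the whole action sequence in the role of the action. With probability $1-\delta$, the maximizer has value at least
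$$v(\pi^*)-2\gamma C_\gamma(\pi^*)-\frac{\log(2N^H/\delta)}{\gamma n}.\tag{1}$$
Tuning $\gamma$ gives the middle column of the table. However, the objective couples the stages, so for $H\ge2$ it is not a classification problem.

Backward induction removes the coupling. It fits the last rule, freezes it, and moves to the previous stage. Under realizability, this is consistent when all propensities are bounded away from zero. Krishnamurthy et al. (2025) study how its errors grow with the horizon.

It is natural to use the IX estimator at each step of the induction, but this fails already for $H=2$. Let a uniformly random first action choose between two states $s$ and $s'$. In $s$, two actions with rewards $1$ and $0.9$ are logged equally often. In $s'$, the rewards are $0.5$ and $0.4$, and only the worse action is logged. Let $\Pi_2$ contain the rule that is right in both states and the rule that is wrong in both. As $n\to\infty$ and $\gamma\to0$, their IX estimates tend to $0.5$ and $0.65$. The wrong rule wins and the regret stays at least $0.1$, although $C(\pi^*)=4$.

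In this example, pessimism charges $\pi_2^*$ for its poor coverage in a state that $\pi^*$ never visits. Recognizing such states requires knowing $\pi_1^*$, which has not yet been learned. Our main theorem says when this circularity can be broken.

**Theorem 2.** *Let $K\ge2$, $C\ge8$, $d\ge64$ and $2\le n\le N^{1/6}$. Let $\mathfrak M_H$ be the minimax value of $\mathfrak R_n(\pi^*)$ over learners that make at most $\sqrt N$ oracle calls and realizable instances of horizon $H$ with $C(\pi^*)\le C$. Define*
$$\varepsilon_n=\min\Bigl\{1,\Bigl(\frac{KCd}n\Bigr)^{1/3},\Bigl(\frac{C^2d}n\Bigr)^{1/4}\Bigr\}.$$
*Then*
$$\frac{\varepsilon_n}{100}\le\mathfrak M_2\le18\,\varepsilon_n,\qquad\text{and}\qquad\mathfrak M_H\ge\frac1{10}\quad\text{for all }H\ge3.$$
*The upper bound is attained with at most $n^3$ calls.*

The condition $n\le N^{1/6}$ describes the regime in which oracles matter, where the classes are too large to enumerate. The theorem follows from Theorems 3, 6 and 7 below.

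## 4 Two stages via abstention

Let $H=2$, write $r(s,a)$ for the mean reward, and fix $\gamma\in(0,1]$. For a history $z=(s_1,a_1,s_2)$ and a second action $a$, define
$$p(z,a)=\mu_1(a_1|s_1)\,\mu_2(a|s_2),\qquad L(z)=\{a:p(z,a)\ge\gamma\}.$$
A rule $\pi\in\Pi_2$ is *awake* at $z$ if $\pi(s_2)\in L(z)$. Otherwise we treat it as abstaining. We use two weights in $[0,1]$, with the convention $0/0=0$:
$$w(z,a)=\frac{\gamma\,\mathbb 1\{a\in L(z)\}}{p(z,a)},\qquad\omega(z)=\frac{\gamma\,\mathbb 1\{\mu_1(a_1|s_1)\ge\gamma\}}{\mu_1(a_1|s_1)}.$$
If $Z$ is a history drawn under the behavior policy, they satisfy
$$\mu_2(a|s_2)\,w(z,a)=\omega(z)\,\mathbb 1\{a\in L(z)\},\qquad\mathbb E[\omega(Z)]\le\kappa:=\min\{1,\gamma K\}.\tag{2}$$

The algorithm also takes a number $\theta\in(0,1]$ such that $r\le\theta$ everywhere. The choice $\theta=1$ is always valid, and smaller values will be needed only in Section 6. We use two disjoint sets of $m=\lfloor n/2\rfloor$ episodes, one for each stage.

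**An online procedure.** Write the first set as $(Z_t,A_t,R_t)_{t\le m}$, where $A_t$ now denotes the second action of episode $t$. Let $X_t$ be the second-stage state in $Z_t$. The procedure sees all histories $Z_1,\dots,Z_m$ in advance, and sees $(A_t,R_t)$ only after making its prediction in round $t$.

Let $e_a$ and $\mathbf 1_L$ denote indicator vectors in $\mathbb R^{\mathcal A_2}$. A *perturbation* for $z$ takes each value in the list
$$\pm4e_a\ \ (a\in L(z)),\qquad\pm4\cdot\mathbf 1_{L(z)}$$
with probability $\theta\omega(z)/4$, and is zero otherwise. Probabilities of coinciding values add. This defines a distribution because (2) implies $|L(z)|\,\omega(z)\le1$. Round $t$ has three steps.

1. Draw fresh independent perturbations $\xi_i$ for the histories $Z_i$ with $i>t$. Call $\mathrm{CSC}_2$ on the examples $\{X_i,\ell_i\}_{i<t}$ and $\{X_i,\xi_i\}_{i>t}$.
2. If the returned rule $\pi$ is awake at $Z_t$, predict $B_t=\pi(X_t)$. Otherwise repeat step 1. After $m$ failed trials, set $B_t=\bot$.
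3. Observe $(A_t,R_t)$ and set $\ell_t=w(Z_t,A_t)\,R_t\,\bigl(e_{A_t}-\mathbb 1\{B_t=A_t\}\,\mathbf 1_{L(Z_t)}\bigr)$.

**The second-stage policy.** To act at a history $z$, the policy $\hat\pi_2$ draws $t$ uniformly from $\{1,\dots,m\}$, replaces $Z_t$ by $z$, and runs the procedure from the start until $B_t$ is produced. It plays $B_t$, or an arbitrary action if $B_t=\bot$.

**The first-stage rule.** For each episode in the second set, run $\hat\pi_2$ independently on its history $Z$ to obtain a prediction $B$. Form the gain vector
$$g(a)=\mathbb 1\{A_1=a\}\,\mathbb 1\{A_2=B\}\,w(Z,A_2)\,R.$$
One call to $\mathrm{CSC}_1$ on these gains gives $\hat\pi_1$.

We call this algorithm *backward induction with abstention*. It makes at most $(m+1)m^2+1\le n^3$ calls, including those made in the fresh episode.

**Theorem 3.** *Let $\theta=1$. For every $\pi_1\in\Pi_1$, the regret against $\pi=(\pi_1,\pi_2^*)$ satisfies*
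$$\mathfrak R_n(\pi)\le\gamma\min\{2C_\gamma(\pi),C(\pi)\}+\frac{11\,\Delta(\kappa)}\gamma.$$
*If $C(\pi)\le C$, a choice of $\gamma$ that depends only on $(n,d,K,C)$ gives $\mathfrak R_n(\pi)\le18\,\varepsilon_n$.*

The bound involves the same smoothed coverage ratio as (1), and it needs no lower bound on any propensity. The cost of separating the stages is that $d/n$ is replaced by $\sqrt{\kappa d/n}$.

The procedure combines two ideas from online learning. Conditioning on being awake comes from the sleeping experts framework (Freund et al., 1997; Blum and Mansour, 2007), which also underlies multi-group learning (Tosh and Hsu, 2022; Deng et al., 2024). Perturbing future rounds is the random playout method of Cesa-Bianchi and Shamir (2011) and Rakhlin et al. (2012). Our perturbations are sparse and matched to the importance weights, which gives the sharp factor $\kappa$.

Set $r(s,\bot)=0$. Given the first set of episodes, let $u(z)$ be the mean of $r(s_2,B)$, where $B$ is the prediction of $\hat\pi_2$ at $z$. Then $u(z)$ is a lower bound on the mean reward of $\hat\pi_2$ at $z$, and it vanishes when $L(z)$ is empty. The first lemma says that no rule improves much on $\hat\pi_2$ over the histories where that rule is awake.

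**Lemma 4.** *Let $Z=(S_1,A_1,S_2)$ be drawn under the behavior policy, independently of the data. For every $\pi\in\Pi_2$,*
$$\mathbb E\Bigl[\omega(Z)\,\mathbb 1\{\pi(S_2)\in L(Z)\}\,\bigl(r(S_2,\pi(S_2))-u(Z)\bigr)\Bigr]\le9\,\Delta(\theta\kappa).$$

The proof is in Appendix A. For $\pi=\pi_2^*$, the integrand is *nonnegative*. A small average therefore controls the contribution of every subpopulation, including the unknown one reached by $\pi_1^*$. The second lemma makes this transfer precise. Write $J(\pi_1,\phi)=\mathbb E^{\pi_1}[\phi(Z)]$.

**Lemma 5.** *Suppose that $\phi\ge0$ vanishes whenever $L(z)$ is empty. For every first-stage rule $\pi_1$,*
$$\gamma J(\pi_1,\phi)=\mathbb E\bigl[\omega(Z)\,\mathbb 1\{A_1=\pi_1(S_1)\}\,\phi(Z)\bigr]\le\mathbb E[\omega(Z)\phi(Z)].$$

Indeed, $\phi(z)>0$ implies $\mu_1(a_1|s_1)\ge\gamma$, so the equality is the usual importance-weighting identity.

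**Proof of Theorem 3.** We keep $\theta$ general in the first step. Conditionally on the first set of episodes, the first-stage gains are i.i.d. and lie in $[0,1]$. By (2) and Lemma 5, a rule $\pi_1$ has mean gain $\gamma J(\pi_1,u)\le\gamma\theta\le\kappa\theta$. Lemma 1 gives
$$\mathbb E[J(\hat\pi_1,u)]\ge\mathbb E[J(\pi_1,u)]-\frac{2\Delta(\theta\kappa)}\gamma.$$
The expected reward of the learner is at least the left-hand side.

Let $\chi(z)$ indicate that $\pi_2^*$ is awake at $z$. Since $u\ge0$,
$$V_2^*-u\le(1-\chi)V_2^*+\chi\,(V_2^*-u).$$
The last term is nonnegative, so Lemma 5 applies to it. With $\theta=1$, we obtain
$$\mathfrak R_n(\pi)\le J\bigl(\pi_1,(1-\chi)V_2^*\bigr)+\frac{\mathbb E[\omega\chi\,(V_2^*-u)]+2\Delta(\kappa)}\gamma.\tag{3}$$
The first term equals $\mathbb E^\pi[R\,\mathbb 1\{p(Z,A_2)<\gamma\}]$, and $\mathbb 1\{p<\gamma\}\le\min\{2\gamma/(p+\gamma),\,\gamma/p\}$. Lemma 4 bounds the remaining expectation by $9\Delta(\kappa)$. This proves the first claim.

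For the second claim, note that $m\ge n/3$ gives $\varepsilon_m\le3^{1/3}\varepsilon_n$. There is nothing to prove if $\varepsilon_m=1$. Otherwise take $\gamma=\varepsilon_m/C$. Then
$$\frac{\kappa d}{\gamma^2m}=\min\Bigl\{\frac{KCd}{\varepsilon_mm},\frac{C^2d}{\varepsilon_m^2m}\Bigr\}\le\varepsilon_m^2.$$
Since $\gamma\le\kappa$, we also have $d/(\gamma m)\le\varepsilon_m^2$. Hence $\Delta(\kappa)/\gamma\le\varepsilon_m$, and the regret is at most $12\varepsilon_m\le18\varepsilon_n$. ∎

## 5 The limits of classification oracles

Our lower bounds allow a stronger oracle. A *stagewise learner* may submit a stage $h$ and an arbitrary real-valued function of a rule, and it receives the first maximizer in $\Pi_h$. This covers variance penalties, logarithmic smoothing, betting bounds, and alternating optimization over the stages. Throughout the section, $d\ge64$ and the learner makes at most $\sqrt N$ calls.

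**Theorem 6.** *Let $K\ge2$, $C\ge8$ and $n\le N^{1/6}$. For every stagewise learner, there is a realizable two-stage instance with $C(\pi^*)\le C$ and $\mathfrak R_n(\pi^*)\ge\varepsilon_n/100$.*

We call the classes *policy complete* if, for every stage $h$ and every choice of later rules from the classes, $\Pi_h$ contains a rule that is greedy in all states for the resulting action values. This condition is stronger than realizability.

**Theorem 7.** *Let $H\ge3$ and $0\le\alpha\le1/(2H)$, and suppose that $n\alpha^{H-2}\le d/32$. For every stagewise learner, there is an instance with binary actions, policy complete classes, all propensities at least $\alpha$, and $C(\pi^*)\le8$, on which $\mathfrak R_n(\pi^*)\ge1/10$.*

For $\alpha=0$, the theorem applies at every sample size. For $\alpha=1/(2H)$, it shows that an efficient learner needs more than $(2H)^{H-2}d/32$ episodes, whereas $O(Hd)$ episodes suffice for exhaustive search.

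Both proofs hide the first two optimal rules among random decoys. The data identify the pair, but say little about either member alone. The next lemma shows that a stagewise learner is then unlikely to see either of them.

Draw independent i.i.d. lists of random functions $f_1,\dots,f_{N'}$ and $g_1,\dots,g_{N'}$. Each $f_i$ determines one or more consecutive entries of $\Pi_1$, and each $g_j$ determines an entry of $\Pi_2$. The later classes are fixed. Draw independent uniform indices $i^*,j^*$, and put $(f,g)=(f_{i^*},g_{j^*})$. The learner receives an input $W$ whose conditional law, given all these variables, depends only on $(f,g)$. The *decoy run* has the same input and internal randomness as the true run, but $f_{i^*}$ and $g_{j^*}$ are deleted from the lists. We write $\mathrm I$ for mutual information.

**Lemma 8.** *If the learner makes at most $T<N'$ calls, its true run differs from the decoy run with probability at most*
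$$\frac{\mathrm I(W;f)+\mathrm I(W;g)+2\log2}{\log(N'/T)}.$$

In both constructions, the initial state contains a uniform element $b$ of a set $\mathcal B$ of size $5(n+1)^2$. The functions $f_i$ and $g_j$ have independent uniform values on $\mathcal B$, and states record the whole history. With probability at least $9/10$, the element $b_0$ of the fresh episode and the $n$ logged elements are all distinct. Regret against an optimal policy is nonnegative from every initial state. At the cost of a factor $9/10$, we may therefore condition on fixed distinct values of these elements. The episodes then depend on disjoint coordinates of $(f,g)$, so mutual information adds over episodes. It suffices to bound the regret on average over the random instance.

**Proof of Theorem 6.** Set
$$M=\lceil10/\varepsilon_n\rceil,\qquad\lambda=\frac4{MC},\qquad k=\min\{K-1,\lfloor MC/8\rfloor\}\ge1.$$
The initial state is $(b,c)$, with $c$ uniform on $[M]$. The first action lies in $\{0,\dots,k\}$. The behavior policy plays each nonzero action with probability $\lambda$, which leaves probability at least $1/2$ for action $0$. Its second action is uniform on $\{\pm1\}$.

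Let $f(b)\in[M]\times[k]$ and $g(b)\in\{\pm1\}$. The reward is $\mathbb 1\{a_2=g(b)\}$ if $(c,a_1)=f(b)$, and is a fair coin otherwise. The rule associated with $f_i$ plays $a$ if $f_i(b)=(c,a)$, and plays $0$ if there is no such $a$. The rule associated with $g_j$ plays $g_j(b)$. We take $N'=N$. The rules of $f$ and $g$ are optimal in all states, and
$$C(\pi^*)\le4+\frac2{M\lambda}=4+\frac C2\le C.$$

Call $(b,c)$ *special* if $c$ is the first coordinate of $f(b)$. For every $f$ and $b_0$, the fresh initial state is special with probability $1/M$. Condition on this event, and let $W$ consist of the data and this state.

Given $f$, every logged reward is a fair coin, because $g(b)$ is uniform. Only the fresh state carries information about $f$, so $\mathrm I(W;f)=\log M$. Since $\varepsilon_n\ge n^{-1/3}$ and $n\le N^{1/6}$, this is at most $\log11+d/18$.

Given $g$, a logged reward is a fair coin if $a_1=0$. Otherwise it is Bernoulli with mean $\frac12\pm\frac1{2Mk}$, and its relative entropy to a fair coin is at most $(Mk)^{-2}$. Using $k\ge\min\{K/2,MC/16\}$ and $M\ge10/\varepsilon_n$, we get
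$$\mathrm I(W;g)\le\frac{nk\lambda}{(Mk)^2}=\frac{4n}{M^3Ck}\le\max\Bigl\{\frac{8n}{M^3CK},\frac{64n}{M^4C^2}\Bigr\}\le\frac d{100}.$$
By Lemma 8, the two runs differ with probability at most $(d/18+d/100+\log44)/(d/2)\le1/4$.

The actions of the decoy run are independent of $g(b_0)$. The true run therefore plays $a_2\ne g(b_0)$ with probability at least $1/2-1/4$. On that event its mean reward is at most $1/2$, while the optimal value of a special state is $1$. Since $M\le11/\varepsilon_n$, the regret is at least
$$\frac9{10}\cdot\frac1M\cdot\frac14\cdot\frac12\ge\frac{\varepsilon_n}{100}.\qquad∎$$

**Proof of Theorem 7.** The initial state is $b$, and $f(b),g(b)\in\{\pm1\}$. The behavior policy draws the first two actions uniformly from $\{\pm1\}$. The third state reveals the success bit
$$y=\mathbb 1\{a_1a_2=f(b)g(b)\}.$$
At stages $3,\dots,H$, the actions are *wait* and *rescue*, and the behavior policy rescues with probability $\alpha$. The reward is $1$ in the following two cases, and is $0$ otherwise:

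- $y=1$;
- $y=0$, all of $a_3,\dots,a_H$ are rescues, and $a_1\ne f(b)$.

Take $N'=\lfloor N/2\rfloor$, $\Pi_1=\{\pm f_i\}$ and $\Pi_2=\{g_j\}$. Each later class contains only the rule "rescue if and only if $y=0$", which is optimal in every state. It follows that
$$Q_2^*\bigl((b,a_1),a_2\bigr)=1-\mathbb 1\{a_1=f(b),\ a_2\ne g(b)\}.\tag{4}$$
Thus $g$ is optimal in all second-stage states, and $f$ is optimal in all initial states. The rule $-f$ earns reward $1$ with any second-stage rule, so the classes are policy complete. The policy $\pi^*$ that starts with $(f,g)$ always sees $y=1$ and waits. Hence $C(\pi^*)=4(1-\alpha)^{-(H-2)}\le8$.

Let $W$ consist of the data and $b_0$, and stop the learner after its second action. Unless all its late actions are rescues, a logged episode depends on $(f,g)$ only through $f(b)g(b)$. This product is independent of each of its factors. Consequently,
$$\max\{\mathrm I(W;f),\mathrm I(W;g)\}\le n\alpha^{H-2}\log2\le\frac{d\log2}{32}.$$
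We also have $\log(N'/\sqrt N)\ge d/2-\log3\ge0.48d$. By Lemma 8, the two runs differ with probability at most $2\log2\,(d/32+1)/(0.48d)<0.136$.

The actions of the decoy run are independent of $(f(b_0),g(b_0))$. That run therefore makes (4) zero with probability $1/4$. The regret is at least $0.9\,(0.25-0.136)>1/10$. ∎

## 6 An extension to longer horizons

The last construction hides the reason why $g$ is optimal after the first action $-f$. That reason is a rescue that is rarely logged, and that $\pi^*$ itself never needs. Once such continuations are covered, efficient learning is possible again.

**Theorem 9.** *Let $H\ge3$ and $\varepsilon\in(0,1]$. Suppose that $C(\pi^*)\le C$, and that $\mu_h(\pi_h^*(s)|s)\ge\alpha>0$ for all $h\ge3$ and all $s$. There is a learner that makes at most $n^3$ classification calls and has $\mathfrak R_n(\pi^*)\le\varepsilon$ whenever*
$$\Bigl\lfloor\frac nH\Bigr\rfloor\ge\frac{16(2H+7)^2C^2K^{H-3}}{\varepsilon^4}\cdot\frac d{\alpha^{H-2}}.$$

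The dependence on $d$ and $\alpha$ matches Theorem 7, even though that theorem grants coverage of all actions. For fixed $H$, $K$, $C\ge8$ and $\varepsilon<1/10$, the sample complexity of oracle-efficient learning is therefore $\Theta(d\,\alpha^{-(H-2)})$ in the regime $n\le N^{1/6}$.

The learner runs ordinary backward induction on stages $H,\dots,3$, and then applies the algorithm of Section 4 with $\theta=\alpha^{H-2}$. The proof is in Appendix A.

## 7 Discussion

**The role of coverage.** By (1), only the coverage of $\pi^*$ along its own trajectories matters statistically. From three stages on, efficient learners also depend on how well the data cover recovery from other actions. This gives a computational reason to explore in states that a good policy would avoid.

**Ties are not the cause.** The instance of Theorem 7 has several optimal policies, but the barrier persists with a unique one. Take $H=3$ and $\alpha=0$, with three equally likely first actions and $f(b)\in[3]$.

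- If $a_1=f(b)$, set $y=\mathbb 1\{a_2=g(b)\}$. Otherwise let $y$ be Bernoulli, with mean $1/4$ if $a_2=g(b)$ and $3/4$ if not.
- Waiting pays $y$.
- Rescue pays $0$ if $y=1$. If $y=0$, it pays $7/8$ when $a_1\ne f(b)$ and $a_2=g(b)$, and $1/8$ otherwise.

The same policy $\pi^*$ is now uniquely optimal, with all action gaps at least $3/32$ and $C(\pi^*)=6$. The bit $y$ is fair given $f$ alone or $g$ alone, so Lemma 8 again gives constant regret.

**Stronger oracles.** One could allow joint optimization over several stages. Appendix B shows that an oracle for the first $H-1$ stages suffices, together with a classification oracle for the last stage. Oracles for all sets of $H-2$ stages do not suffice. Under single-policy coverage alone, dynamic programming can therefore split off exactly one stage.

**Limitations.** Our upper bounds hold in expectation, and their tuning uses a bound on $C$. The second-stage policy calls the oracle when it acts, and we do not know whether the optimal rate is attainable without such calls. We do not claim that Theorem 9 is tight in $K$, $C$ or $\varepsilon$. Finally, the lower bounds concern black-box access, and particular classes may admit faster algorithms.

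## References

- J. A. Bagnell, S. Kakade, A. Ng and J. Schneider. Policy search by dynamic programming. NeurIPS, 2003.
- A. Blum and Y. Mansour. From external to internal regret. JMLR, 2007.
- N. Cesa-Bianchi and O. Shamir. Efficient online learning via randomized rounding. NeurIPS, 2011.
- C. Dann, N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford and R. Schapire. On oracle-efficient PAC RL with rich observations. NeurIPS, 2018.
- S. Deng, D. Hsu and J. Liu. Group-wise oracle-efficient algorithms for online multi-group learning. NeurIPS, 2024.
- Y. Freund, R. Schapire, Y. Singer and M. Warmuth. Using and combining predictors that specialize. STOC, 1997.
- G. Gabbianelli, G. Neu and M. Papini. Importance-weighted offline learning done right. arXiv:2309.15771, 2023.
- N. Golowich, A. Moitra and D. Rohatgi. Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. FOCS, 2024.
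- E. Hazan and T. Koren. The computational power of optimization in online learning. STOC, 2016.
- Y. Jin, Z. Ren, Z. Yang and Z. Wang. Policy learning "without" overlap: Pessimism and generalized empirical Bernstein's inequality. arXiv:2212.09900, 2022.
- Y. Jin, Z. Yang and Z. Wang. Is pessimism provably efficient for offline RL? ICML, 2021.
- A. Krishnamurthy, G. Li and A. Sekhari. The role of environment access in agnostic reinforcement learning. COLT, 2025.
- X. Li, Y. Zhang and N. Jiang. Beyond state-wise mirror descent: Offline policy optimization with parametric policies. arXiv:2602.23811, 2026.
- Y. Liu, A. Swaminathan, A. Agarwal and E. Brunskill. Provably good batch off-policy reinforcement learning without great exploration. NeurIPS, 2020.
- S. Murphy. Optimal dynamic treatment regimes. JRSS B, 2003.
- A. Rakhlin, O. Shamir and K. Sridharan. Relax and randomize: From value to algorithms. NeurIPS, 2012.
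- J. J. Ryu, J. Kwon, B. Koppe and K.-S. Jun. Improved offline contextual bandits with second-order bounds: Betting and freezing. COLT, 2025.
- O. Sakhi, I. Aouali, P. Alquier and N. Chopin. Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. NeurIPS, 2024.
- A. Swaminathan and T. Joachims. Batch learning from logged bandit feedback through counterfactual risk minimization. JMLR, 2015.
- C. Tosh and D. Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. ICML, 2022.
- L. Wang, A. Krishnamurthy and A. Slivkins. Oracle-efficient pessimism: Offline policy optimization in contextual bandits. arXiv:2306.07923, 2023.
- T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro and A. Agarwal. Bellman-consistent pessimism for offline reinforcement learning. NeurIPS, 2021.
- Y.-Q. Zhao, D. Zeng, E. Laber and M. Kosorok. New statistical learning methods for estimating optimal dynamic treatment regimes. JASA, 2015.
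- Z. Zheng. Computationally efficient offline policy optimization with all-policy linear realizability. arXiv:2611.11423, 2026.

## Appendix A: Omitted proofs

### A.1 The proof of Lemma 1

For $\lambda\in(0,1]$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $\mathbb Ee^{\lambda Y_t(i)}\le e^{\lambda^2\sigma^2}$. By Jensen's inequality, the expected maximum is at most $d/(\lambda m)+\lambda\sigma^2$. Choosing $\lambda=\min\{1,\sqrt{d/(m\sigma^2)}\}$ proves the first claim.

For the second, let $G$ and $\widehat G$ denote mean and empirical gains, and let $\hat\pi$ be the returned rule. Every fixed rule $\pi$ satisfies $G(\pi)=\mathbb E\widehat G(\pi)\le\mathbb E\widehat G(\hat\pi)$. The first claim bounds $\mathbb E[\widehat G(\hat\pi)-G(\hat\pi)]$ by $2\Delta(\sigma^2)$. ∎

### A.2 The proof of Lemma 4

Define the potential
$$\Phi_t=\mathbb E_\xi\max_{\pi\in\Pi_2}\Bigl[\sum_{i\le t}\ell_i(\pi(X_i))+\sum_{i>t}\xi_i(\pi(X_i))\Bigr],$$
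where $\mathbb E_\xi$ averages only over fresh perturbations. We first show that $\mathbb E\Phi_t\le\mathbb E\Phi_{t-1}+1/m$.

Condition on $Z_1,\dots,Z_m$ and on everything that happened before round $t$. Abbreviate $L=L(Z_t)$, $\omega=\omega(Z_t)$ and $r(a)=r(X_t,a)$. If $L$ is empty, then $\ell_t=\xi_t=0$ and the potential does not change. Assume that $L$ is nonempty.

The prediction $B_t$ is conditionally independent of $(A_t,R_t)$. By (2),
$$\mathbb E[\ell_t(a)\mid B_t]=\omega\,\mathbb 1\{a\in L\}\,\bigl(r(a)-r(B_t)\bigr).\tag{5}$$
For $x\in\mathbb R^{\mathcal A_2}$, define
$$F(x)=\mathbb E_\xi\max_{\pi\in\Pi_2}\Bigl[\sum_{i<t}\ell_i(\pi(X_i))+x(\pi(X_t))+\sum_{i>t}\xi_i(\pi(X_i))\Bigr].$$
Then $\Phi_t=F(\ell_t)$ and $\Phi_{t-1}=\mathbb EF(\xi_t)$. Let $q$ be the law of $\pi(X_t)$, where $\pi$ is the rule returned in one trial. Substituting that rule into the maximum shows that $F(x)\ge F(0)+\langle q,x\rangle$. Thus
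$$D(x)=F(x)-F(0)-\langle q,x\rangle$$
is convex and nonnegative, with $D(0)=0$. Since $\xi_t$ is centered,
$$\mathbb E\Phi_t-\Phi_{t-1}=\mathbb E\langle q,\ell_t\rangle+\mathbb ED(\ell_t)-\mathbb ED(\xi_t).\tag{6}$$

*The linear term.* The trials are i.i.d., so for $a\in L$ we have
$$q(L)\,\mathbb P(B_t=a)=q(a)\bigl(1-(1-q(L))^m\bigr).$$
Together with (5), this gives
$$\mathbb E\langle q,\ell_t\rangle=\omega\,(1-q(L))^m\sum_{a\in L}q(a)r(a)\le q(L)(1-q(L))^m\le\frac1m.$$

*The convex terms.* Put $y=w(Z_t,A_t)R_t$ and $y'=y\,\mathbb 1\{B_t=A_t\}$. Both lie in $[0,1]$, and
$$\ell_t=\frac y4\,(4e_{A_t})+\frac{y'}4\,(-4\cdot\mathbf 1_L).$$
Convexity and $D(0)=0$ imply $D(\ell_t)\le\frac y4D(4e_{A_t})+\frac{y'}4D(-4\cdot\mathbf 1_L)$. By (2) and $r\le\theta$, we have $\mathbb E[y\,\mathbb 1\{A_t=a\}]\le\theta\omega\,\mathbb 1\{a\in L\}$ and $\mathbb Ey'\le\theta\omega$. Therefore
$$\mathbb ED(\ell_t)\le\frac{\theta\omega}4\Bigl[\sum_{a\in L}D(4e_a)+D(-4\cdot\mathbf 1_L)\Bigr]\le\mathbb ED(\xi_t),$$
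where the last step uses $D\ge0$. The right-hand side of (6) is thus at most $1/m$.

*Summing over rounds.* Remove the conditioning. The pairs $(Z_i,\xi_i)$ are i.i.d. For each rule $\pi$, the variable $\xi_i(\pi(X_i))/4$ is symmetric, lies in $\{0,\pm1\}$, and is nonzero with probability at most $\theta\,\mathbb E\omega(Z_i)\le\theta\kappa$. Lemma 1 gives $\mathbb E\Phi_0\le8m\Delta(\theta\kappa)$. Hence, for every $\pi\in\Pi_2$,
$$\frac1m\sum_t\mathbb E\,\ell_t(\pi(X_t))\le\frac{\mathbb E\Phi_m}m\le8\Delta(\theta\kappa)+\frac1m\le9\Delta(\theta\kappa).\tag{7}$$

Finally, $B_t$ uses only $Z_1,\dots,Z_m$, the pairs $(A_i,R_i)$ with $i<t$, and internal randomness. Replacing $Z_t$ by an independent copy $Z$ preserves the joint law of these inputs. By (5), the left-hand side of (7) is therefore the expectation in the lemma. ∎

### A.3 The proof of Lemma 8

Say that a call *selects* the index of the list entry that produces its answer. Deleting an entry that is not selected leaves the answer unchanged. Consider two more runs with the same input and internal randomness. In run $\mathsf F$, only $g_{j^*}$ is deleted. In run $\mathsf G$, only $f_{i^*}$ is deleted. Every run is stopped if it would exceed $T$ calls.

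All four runs agree until the true run first selects $i^*$ at stage one or $j^*$ at stage two. If it selects $i^*$ at that call, so does $\mathsf F$. If it selects $j^*$, so does $\mathsf G$. The probability in the lemma is therefore at most
$$\mathbb P(\mathsf F\text{ selects }i^*)+\mathbb P(\mathsf G\text{ selects }j^*).$$

The list of the remaining $g_j$, relabeled in order, is independent of $(W,f_{1:N'},i^*)$. The set of first-stage indices selected by $\mathsf F$ is thus a randomized function of $(W,f_{1:N'})$, and it has at most $T$ elements. Moreover,
$$\mathrm I(i^*;W,f_{1:N'})=\mathrm I(i^*;W\mid f_{1:N'})\le\mathrm I(i^*,f_{1:N'};W)=\mathrm I(f;W).$$
If $i^*$ were independent of $(W,f_{1:N'})$, it would lie in the selected set with probability at most $T/N'$. The data processing inequality for relative entropy now gives Fano's bound,
$$\mathbb P(\mathsf F\text{ selects }i^*)\,\log(N'/T)-\log2\le\mathrm I(f;W).$$
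The same argument applies to $\mathsf G$. Adding the two bounds proves the lemma. ∎

### A.4 The proof of Theorem 9

Use $H$ disjoint sets of $m=\lfloor n/H\rfloor$ episodes, one for each stage, and put
$$\theta=\alpha^{H-2},\qquad\gamma=\frac\varepsilon{2C},\qquad\eta=\sqrt{\frac{K^{H-3}d}{\theta m}}\le\frac{\varepsilon^2}{4C(2H+7)}.$$
Since $\eta\le1$, we have $\Delta(\theta\kappa)\le\Delta(\theta K^{H-3})\le\theta\eta$.

Set the reward of an episode to zero if it takes an action of propensity below $\alpha$ at some stage $h\ge3$. This raises no policy's value, and it leaves the value of $\pi^*$ unchanged from every state. The functions $V_h^*$ are therefore unchanged, and $\pi^*$ remains optimal. We work with the modified rewards from now on. The variable
$$Y=\frac{\theta R}{\prod_{j\ge3}\mu_j(A_j|S_j)}$$
then lies in $[0,1]$.

*The late stages.* For $h=H,\dots,3$, obtain $\hat\pi_h$ by calling $\mathrm{CSC}_h$ on the $h$-th set of episodes, with gains
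$$g(a)=Y\,\mathbb 1\{A_h=a\}\prod_{j>h}\mathbb 1\{A_j=\hat\pi_j(S_j)\}.$$
Let $\widehat Q_h$ be the action value of following $\hat\pi_{h+1},\dots,\hat\pi_H$, and let $\widehat V_h(s)=\widehat Q_h(s,\hat\pi_h(s))$. Let $\rho_3$ be the law of $S_3$ under the behavior policy, and define
$$\rho_{h+1}(s')=\sum_s\rho_h(s)\sum_{a:\,\mu_h(a|s)\ge\alpha}P_h(s'|s,a).$$
Given the later rules, a rule $\pi_h$ has mean gain $\theta\sum_s\rho_h(s)\widehat Q_h(s,\pi_h(s))\le\theta K^{H-3}$.

Put $E_h=\mathbb E\sum_s\rho_h(s)(V_h^*-\widehat V_h)(s)$ and $E_{H+1}=0$. Lemma 1, with comparator $\pi_h^*$, gives
$$E_h\le2\eta+\mathbb E\sum_s\rho_h(s)\,(Q_h^*-\widehat Q_h)(s,\pi_h^*(s))\le2\eta+E_{h+1}.$$
For $h=H$, the middle sum is zero. For $h<H$, the last step holds because $V_{h+1}^*\ge\widehat V_{h+1}$ and $\pi_h^*(s)$ is among the actions summed in the definition of $\rho_{h+1}$. Thus $E_3\le2(H-2)\eta$.

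*The first two stages.* Run the algorithm of Section 4 on the remaining two sets, with rewards $Y\prod_{j\ge3}\mathbb 1\{A_j=\hat\pi_j(S_j)\}$. Given the late rules, this is a two-stage instance with mean reward $r=\theta\widehat Q_2\le\theta$. Put $\bar u=u/\theta$. Then $0\le\bar u\le V_2^*$, and the expected reward of the learner is at least $\mathbb EJ(\hat\pi_1,\bar u)$.

The derivation of (3), with $\bar u$ in place of $u$, gives
$$\mathfrak R_n(\pi^*)\le\gamma C+\frac{\mathbb E[\omega\chi\,(V_2^*-\bar u)]+2\eta}\gamma.$$
Here we used $\mathbb P^{\pi^*}(p(Z,A_2)<\gamma)\le\gamma C$, which follows from Markov's inequality.

Lemma 4 does not require the comparator to be optimal for $r$. It therefore gives
$$\mathbb E\bigl[\omega\chi\,\bigl(\widehat Q_2(S_2,\pi_2^*(S_2))-\bar u\bigr)\bigr]\le9\eta.$$
By (2), $\omega\chi\le\mu_2(\pi_2^*(S_2)|S_2)$. Since $Q_2^*\ge\widehat Q_2$, it follows that
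$$\mathbb E\bigl[\omega\chi\,(Q_2^*-\widehat Q_2)(S_2,\pi_2^*(S_2))\bigr]\le\mathbb E\bigl[(Q_2^*-\widehat Q_2)(S_2,A_2)\bigr]=E_3.$$
Combining the last three displays yields $\mathfrak R_n(\pi^*)\le\gamma C+(2H+7)\eta/\gamma\le\varepsilon$. ∎

## Appendix B: Oracles for several stages

A *joint oracle* for a set of stages maximizes a given function over the product of their classes, breaking ties lexicographically.

**Proposition 10.** *Let $H\ge3$.*

*(a) With at most $n^3$ calls to $\mathrm{CSC}_H$ and one joint call for the first $H-1$ stages, regret $O\bigl((HC^2d/n)^{1/4}\bigr)$ is attainable whenever $C(\pi^*)\le C$.*

*(b) Suppose that a learner makes $T\le N/(H^22^H)$ joint calls, each involving at most $H-2$ stages. For every $n$, it has regret at least $2^{-H-1}$ on some realizable instance with binary actions and $C(\pi^*)=2^{H-1}$.*

**Proof.** For (a), let $Z$ be the history up to $S_H$. In Section 4, replace $\mu_1$ by the product of the first $H-1$ propensities. Replace $\mathbb 1\{A_1=\pi_1(S_1)\}$ by the indicator of agreement at all those stages. Then (2) holds with $\kappa=1$, and the proofs of Lemma 4, Lemma 5 and Theorem 3 apply with $Hd$ in place of $d$.

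For (b), plant an independent uniform sign function $f^{(h)}$ in a list of $N$ such functions, for each $h<H$. The behavior policy is uniform at these stages and always waits at stage $H$. The last state reveals
$$y=\mathbb 1\Bigl\{\prod_{h<H}a_h=\prod_{h<H}f^{(h)}(b)\Bigr\}.$$
The reward is $1$ if $y=1$. It is also $1$ if the last action is a rescue and $a_h\ne f^{(h)}(b)$ for some $h\le H-2$. Otherwise it is $0$. The class $\Pi_H$ contains only the rule that rescues exactly when $y=0$. Together with this rule, the planted rules are optimal in all states and have coverage ratio $2^{H-1}$.

Condition on distinct elements of $\mathcal B$, as in Section 5. Let $\mathsf R_j$ be the run in which only the planted entry of stage $j$ is deleted. The factor $f^{(j)}$ masks the product, so the data are independent of all other lists and planted indices. Hence $\mathsf R_j$ selects a planted entry with probability at most $HT/N$.

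The first call at which the true run selects a planted entry omits some stage $j<H$, and $\mathsf R_j$ makes the same selection. The true run therefore differs from the run with all planted entries deleted with probability at most $H^2T/N\le2^{-H}$.

With probability $2^{-(H-1)}$, the latter run agrees with the planted rules for $H-2$ stages and then deviates. That sequence earns zero. The regret is thus at least $0.9\cdot2^{-H}\ge2^{-H-1}$. ∎
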